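# Variable selection for high-dimensional single index models at a rate adapted to each link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Huang (2011) proved the oracle property for a single index model with a fixed number of covariates and a twice differentiable link. We treat links that are merely bounded, measurable and nonconstant on an interval where the index has positive density. There may be $s$ significant covariates among $p$, with $s\log(np)\le n/\lceil\log n\rceil^8$. The errors need a bounded conditional variance, and two-dimensional projections of the covariates need smooth densities with exponential tails. To each link we attach an explicit rate. One estimator, defined by exhaustive search, attains this rate up to a logarithmic loss in sample size. When the nonzero coefficients exceed the resulting error bound, it selects the true model. It then coincides with the oracle estimator, provided the latter is sufficiently accurate. For normal errors and links that are Lipschitz outside the interval, a local minimax bound around each link shows that the rate is optimal up to logarithmic factors in the sample size. For bounded $s$ the same is true of the signal condition.

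*Keywords:* Local minimax bound; Nonsmooth link; Oracle property; Single index model; Variable selection

## 1. Introduction

A linear model is often too rigid to describe how a response $Y$ depends on covariates $X\in\mathbb R^p$. The single index model $E(Y\mid X)=g(X^T\beta_0)$ keeps one linear combination of the covariates and leaves the link $g$ unspecified. Its classical theory is due to Powell et al. (1989), Duan and Li (1991), Ichimura (1993), Härdle et al. (1993) and Carroll et al. (1997), among others.

When many covariates are irrelevant, one wants to discard them and estimate the remaining coefficients as if the true model had been given. This is the oracle property of Fan and Li (2001). Peng and Huang (2011, Theorems 3.1 and 3.2) established it for a root-$n$ consistent local minimizer of SCAD penalized least squares, with $p$ fixed and $g''$ continuous. Liang et al. (2010) obtained a similar result for partially linear single index models. Alquier and Biau (2013) and Radchenko (2015) studied sparse models with $p>n$. Cui et al. (2024) proved selection consistency with exponentially large $p$ and $s=o(\sqrt n)$, again for twice differentiable links. For fixed $p$, Kuchibhotla and Patra (2020) obtained efficient estimation when $g''$ is square integrable.

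Nonsmooth links have been handled under additional structure. Gaussian or elliptical covariates permit methods that ignore the link (Neykov et al., 2016; Eftekhari et al., 2021). For monotone links, Balabdaoui et al. (2019) showed that least squares estimates the index at rate $n^{-1/3}$ or better. Saidi and Kuchibhotla (2026) estimate index directions in a generalized model at a nonparametric rate when the link has locally bounded variation. In parametric change-plane models the hyperplane can be estimated at a rate near $1/n$ (Mukherjee et al., 2021; Kang et al., 2022). For known signals, it is classical that jumps and cusps accelerate estimation (Ibragimov and Has'minskii, 1981). This suggests that the size of the smallest detectable coefficient depends on the individual link.

In this paper we determine that dependence, up to logarithmic factors in the sample size and under the conditions of Section 3. From the local slopes of $g$ at all scales we define a rate $r(n;g)$. It is at most $\{s\log(np)/n\}^{1/2}$ and can be much smaller. We construct an estimator that attains this rate without knowing the link, the design or $s$, and that has the oracle property when the nonzero coefficients exceed its error bound. Neither monotonicity nor elliptical symmetry is used. For normal errors, we prove a corresponding lower bound in a neighborhood of each link whose irregularities lie where the index density is bounded below. The estimator is not the SCAD minimizer: it minimizes the number of variables subject to moment constraints, and then refits.

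Section 2 defines the rate and the estimator. Section 3 states the sampling and oracle properties and the lower bound. Section 4 evaluates the rate in examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Sparse estimation for single index models

### 2.1. The information carried by a link

We observe $n$ independent copies of $(X,Y)$, where
$$Y=g(X^T\beta_0)+\varepsilon,\qquad |\beta_0|=1 .$$
We write $|\cdot|$ for the Euclidean norm, $|\beta|_0$ for the number of nonzero coordinates, and $\|\cdot\|$ for the norm of $L^2(\mathbb R)$. Let $S$ be the support of $\beta_0$, and put
$$s=|\beta_0|_0,\qquad D=s\log(np),\qquad L=\lceil\log n\rceil .$$
Since the sign of $\beta_0$ is a convention, we use the metric $\delta(\beta,\beta')=\{1-(\beta^T\beta')^2\}^{1/2}$ between the lines spanned by unit vectors.

Fix a real even kernel $K$ whose Fourier transform $\widehat K$ is infinitely differentiable, equals 1 on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. For kernels, a subscript denotes rescaling, as in $K_h(u)=K(u/h)/h$. Let $\mathcal H$ be the set of powers of 2 in $[n^{-2},1/4]$.

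A *window* $\tau$ is a continuous trapezoidal function with rational corners. It equals 1 on an interval, its plateau, and is supported on a larger interval $I$. Define
$$G_h(u)=\tau(u)\,h\,(K_h'*g)(u).$$
This measures the change of $g$ over a distance $h$ near $u$. For a nominal sample size $m$, set
$$N_h(m)=m\int G_h^2\,1\{mhG_h^2>1\}+\min\{m\|G_h\|^2,\ m^2h\|G_h\|^4\},\tag{2.1}$$
$$r(m)=r(m;g)=\min\Big[\sqrt{D/m},\ \min_{h\in\mathcal H:\,N_h(m)\ge D}h\sqrt{D/N_h(m)}\Big].\tag{2.2}$$
An empty minimum is infinite. The quantities $D$ and $\mathcal H$ do not change with $m$.

The first term of (2.1) counts features of the link that stand above the local noise level $(mh)^{-1/2}$. The second counts features that may be detectable only collectively. These two regimes are familiar from wavelet thresholding (Donoho and Johnstone, 1994) and nonparametric testing (Ingster and Suslina, 2003). A related discounting of weak components appears in the shift estimation problem of Dalalyan et al. (2006).

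### 2.2. Estimation method

If $\beta$ is the true direction, the regression function is constant in every direction orthogonal to $\beta$. We test this against each rival $\beta'$, using weights that describe how the link appears to vary along $\beta'$.

The statistics are modeled on the density weighted average derivatives of Powell et al. (1989). Building an estimator from pairwise tests follows Birgé (2006), and using medians of block means in such tests follows Lugosi and Mendelson (2020).

Let $\Lambda(t)=(1-|t|)_+$ and $J(t)=t(1-|t|)_+$. Split the sample into two halves. When a half is divided into equal blocks, leftover observations are ignored.

*Step 0: Grid.* For each nonempty $A\subset\{1,\dots,p\}$, choose a maximal $n^{-10}$-separated set of unit vectors with support exactly $A$. The grid is the union of these sets. Fix an enumeration of all windows and retain the first $n$.

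*Step 1: Weights.* For each grid point $\beta'$, retained window $\tau$ and $h\in\mathcal H$, consider the functions
$$u\mapsto\tau(u)\,Y_i\,hK_h'(u-X_i^T\beta')$$
from the first half. Let $\hat G$ be their mean, and $\tilde G$ the pointwise median of their means over $L$ equal blocks. The weights $\omega$, all supported on $I$, are
$$\hat G,\qquad \tilde G\,1\{|\tilde G|>t_h\},\qquad \psi_j(u)=\cos\frac{\pi j(u-\min I)}{|I|}\quad(0\le j\le n),$$
where $t_h=L\{(nh)^{-1/2}+h\}$.

*Step 2: Tests.* For an ordered pair $(\beta,\beta')$ of grid points, put
$$D'=\max(|\beta|_0,|\beta'|_0)\log(np),\qquad a=\sqrt{D'/n},\qquad \delta=\delta(\beta,\beta').$$
The pair is tested only if $a\le L^{-3}$ and $\delta\ge n^{-2}$. Write $\beta'=\rho\beta+\delta e$, where $e$ is a unit vector orthogonal to $\beta$. Set $U_i=X_i^T\beta$ and $Z_i=X_i^Te$. For each $(\tau,h,\omega)$ associated with $\beta'$, let
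$$v=K_h*(\tau\omega),\qquad \kappa=L^{-1}\min(1,h/\delta),$$
$$H_{ij}=\begin{cases}Y_i\,\Lambda_a(U_i-U_j)\,J_\kappa(Z_i-Z_j)\,v\{\rho U_i+\delta(Z_i+Z_j)/2\},&\kappa\ge a,\\[2pt] -L^{-1}Y_i\,h\,v'(X_i^T\beta'),&\kappa<a.\end{cases}\tag{2.3}$$
Divide the second half into $\lceil D'\rceil$ equal blocks. Average $H_{ij}$ over $i\ne j$ in each block, and let $T$ be the median of these averages. Reject $\beta$ if $|T|>La\|\omega\|$.

*Step 3: Selection.* Call a grid point accepted if no test rejects it. Let $\tilde\beta$ be an accepted point with the fewest nonzero coordinates, and let $\hat S$ be its support. If no point is accepted, take any grid point.

*Step 4: Refitting.* Compute a unit vector $\hat\beta^{\hat S}$ supported in $\hat S$ by a method fixed in advance, such as profile least squares on the whole sample. If it lies within $n^{-10}$ of an accepted point with support $\hat S$, set $\hat\beta=\hat\beta^{\hat S}$. Otherwise set $\hat\beta=\tilde\beta$.

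The *oracle estimator* $\hat\beta^S$ is the result of the same refitting method applied to the true support.

### 2.3. Bandwidths and tuning parameters

Steps 0–3 require no choice of bandwidth, because all scales are tested at once. A scale at which the link carries little information has little power, but it does not endanger the true direction. The factor $L$ in the rejection threshold absorbs unknown constants. The dependence of $D'$ on the pair makes knowledge of $s$ unnecessary.

## 3. Asymptotic properties

### 3.1. Sampling property and oracle property

Fix a constant $R\ge1$ and a window $\tau$, neither of which need be known. Everything else, including $p$, $s$, $\beta_0$ and $g$, may change with $n$. We use the following conditions.

(A) For all orthonormal $e_1,e_2\in\mathbb R^p$, the vector $(X^Te_1,X^Te_2)$ has a twice continuously differentiable density. At each $x\in\mathbb R^2$, this density and its partial derivatives of orders one and two are bounded in absolute value by $R\exp(-|x|/R)$.

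(B) The density $M$ of $X^T\beta_0$ is at least $1/R$ on $I$.

(C) The link is Borel measurable and $|g|\le R$. There is a $C^2$ function $\chi$, supported in the plateau of $\tau$, with $\|\chi\|_{C^2}\le R$ and $|\int g\chi'|\ge1/R$.

(D) $E(\varepsilon\mid X)=0$ and $E(\varepsilon^2\mid X)\le R$.

(E) $D\le n/L^8$.

Condition (A) holds for centered normal covariates whose covariance eigenvalues are bounded away from zero and infinity. It remains true after adding any independent vector with uniformly subexponential projections. For fixed $p$, it holds for every compactly supported density in $C^2(\mathbb R^p)$. This is the design assumption of Peng and Huang (2011), read as a condition on all of $\mathbb R^p$.

For a fixed bounded link, (C) holds for some $R$ exactly when $g$ is not almost everywhere constant on the plateau. Condition (D) allows heteroscedasticity and requires no fourth moment.

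**Theorem 3.1.** *Under conditions (A)–(E),*
$$P\{\delta(\hat\beta,\beta_0)\le2r(n/L^8;g)\}\to1 .$$
*The convergence is uniform over all models that satisfy the conditions with the same $R$ and $\tau$.*

The bound is never larger than $2L^4\sqrt{D/n}$. To state the oracle property, define for nonrandom $b$
$$\Delta(b)=E\{g(X^Tb)-g(X^T\beta_0)\}^2 .$$

**Theorem 3.2.** *Suppose that (A)–(E) hold and*
$$\min_{j\in S}|\beta_{0j}|>2r(n/L^8;g).\tag{3.1}$$

(a) *Sparsity: with probability tending to one, the support of $\hat\beta$ is exactly $S$.*

(b) *Oracle equality: if $P\{\Delta(\hat\beta^S)\le D/n\}\to1$, then $P(\hat\beta=\hat\beta^S)\to1$.*

(c) *Asymptotic normality: if $g$ has a bounded Lipschitz constant, $s$ is fixed and $\sqrt n(\hat\beta^S-\beta_0)_S\to\mathcal N(0,V)$ in distribution, then $\sqrt n(\hat\beta-\beta_0)_S\to\mathcal N(0,V)$ in distribution.*

**Remark 1.** For a fixed model, (E) and (3.1) hold for all large $n$. For smooth links and homoscedastic errors, the classical estimators (Härdle et al., 1993; Carroll et al., 1997) have, under their regularity conditions, $V=\sigma^2W_0^-$. Here $W_0^-$ is the Moore–Penrose inverse of
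$$W_0=E\{g'(X^T\beta_0)^2\operatorname{Cov}(X_S\mid X^T\beta_0)\}.$$
With such a refit, $\hat\beta$ has the sparsity and the limit law that Theorem 3.2 of Peng and Huang (2011) gives for SCAD. No logarithmic factor enters this limit.

### 3.2. Lower bound

We now ask whether another estimator could do better near a given link $g$. For another link $f$, write $G_h^f=\tau hK_h'*f$. Let $\mathcal N_n(g)$ consist of all Borel functions $f$ with $|f|\le R'$ such that, for every $h\in\mathcal H$,
$$\sup_u|G_h^f(u)-G_h(u)|\le R'(nh)^{-1/2},\qquad \|G_h^f\|\ge L^{-2}\|G_h\|.\tag{3.2}$$
The first requirement says that $f$ agrees with $g$, at every place and scale, to within the local noise level. The second prevents $f$ from being much smoother than $g$. The class contains $g$ when $R'\ge R$.

**Theorem 3.3.** *Suppose that the design satisfies (A) and satisfies (B) for every unit vector. Let $\varepsilon\sim\mathcal N(0,1)$ be independent of $X$, let $2\le s\le p/4$, and assume (E). Let $g$ satisfy (C), with $(1-\tau)g$ Lipschitz with constant $R$. There is a constant $R'\ge R$, depending only on $R$, $\tau$ and $K$, for which the following statements hold. Suprema are over unit vectors $\beta$ with $|\beta|_0\le s$ and links $f\in\mathcal N_n(g)$.*

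(a) *The estimator of Section 2.2 satisfies*
$$\sup P_{\beta,f}\{\delta(\hat\beta,\beta)>2r(n/L^{12};g)\}\to0 .$$

(b) *For all large $n$, every estimator $\check\beta$, even one that knows $g$ and the design, satisfies*
$$\sup P_{\beta,f}\{\delta(\check\beta,\beta)\ge r(nL^4;g)/4\}\ge1/2 .$$

(c) *For all large $n$, every selection rule misses the true support with probability at least $1/2$ for some such $(\beta,f)$ whose nonzero coefficients are all at least $r(nL^4;g)/\sqrt s$ in absolute value.*

Thus (2.2) is the local minimax rate at $g$, up to logarithmic factors in the sample size. For bounded $s$ it is also, in the same sense, the signal strength needed for the oracle property.

## 4. Examples

For a Lipschitz link, $|G_h|\le Ch$ and hence $r(m)\asymp\sqrt{D/m}$. The next result covers links that vary by $h^\alpha$ over distances $h$ near a set of dimension $\gamma$.

**Corollary 4.1.** *Let $\alpha\ge0$, $0\le\gamma\le1$ and $b=2\alpha+1-\gamma\in(0,2)$. Let $g$ be a fixed bounded link. Suppose that, for all small $h$,*
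$$\sup|G_h|\le Ch^\alpha,\qquad \|G_h\|^2\le Ch^b,$$
*and $|G_h|\ge ch^\alpha$ on a set of measure at least $ch^{1-\gamma}$. If $m\le nL^4$ and $D/m\to0$, then*
$$r(m)\asymp\max\Big[\Big(\frac Dm\Big)^{1/b},\ \min\Big\{\sqrt D\,m^{-\frac{2+\gamma}{4\alpha+2}},\ \Big(\frac D{m^2}\Big)^{\frac1{2b+1}}\Big\}\Big].\tag{4.1}$$

In the following examples the singularities lie in the interior of the plateau.

| Link | $(\alpha,\gamma)$ | Order of $r(n)$ |
|---|---|---|
| Bounded variation, with a jump | $(0,0)$ | $D/n$ |
| Cusp $\lvert u-u_0\rvert^\alpha$ with $0<\alpha<1/2$, Lipschitz elsewhere | $(\alpha,0)$ | $(D/n)^{1/(2\alpha+1)}$ |
| Cantor function, with $D=n^{o(1)}$ | $\alpha=\gamma=\log2/\log3$ | $\sqrt D\,n^{-(2+\gamma)/(4\gamma+2)}\approx\sqrt D\,n^{-0.58}$ |

For a jump, $G_h(u_0+hx)$ tends to a nonzero multiple of $K(x)$, while $\int|G_h|\le Ch$. For a cusp the conditions follow by rescaling around $u_0$.

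For the Cantor function, the Cantor measure gives mass of order $h^\gamma$ to intervals of length $h$ centered in its support. This yields $\sup|G_h|\le Ch^\gamma$ and, by comparing $|\widehat K|^2$ with the transform of a Fejér kernel, $\|G_h\|^2\ge ch^{1+\gamma}$. Together with $\int|G_h|\le Ch$, these bounds imply the conditions.

In particular, one jump in an otherwise unknown link of bounded variation allows exact selection of coefficients of size $s\log(np)/n$, up to powers of $\log n$.

## 5. Discussion

Under (A)–(E), smoothness of the link is not needed for consistent selection. The fine structure of the link instead determines how small the coefficients may be, through (2.1) and (2.2).

Three limitations remain. The estimator is an exhaustive search, and we make no claim of computational efficiency. The logarithmic factors are not optimized. Finally, when $s$ grows, the upper and lower estimation bounds still correspond, but the sufficient and necessary signal conditions differ by a further factor $\sqrt s$.

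## Appendix A. Proofs

Constants $c,C>0$ depend only on $R$, the window in (B)–(C) and the kernels, and $n$ is large. Put $\varpi(x)=(1+|x|)^{-3}$. By (A), every unit projection of $X$ has a bounded Lipschitz density and a bounded second moment. Let $\bar\beta$ be a grid point with support $S$ within $n^{-10}$ of $\beta_0$.

We use the following fact about medians. If each of $k$ independent variables falls outside an interval with probability at most $\pi_0$, then their median does so with probability at most $(4\pi_0)^{k/2}$.

For a test in Step 2, let $\mu$ be the expectation of $H_{12}$ given the first half of the sample. Here the indices 1 and 2 denote two observations of the second half.

**Lemma A.1.**

(i) *With probability tending to one, $|T-\mu|\le Ca\|\omega\|$ for all tests.*

(ii) *Moving $\beta$ or $\beta'$ by at most $n^{-10}$, while keeping $v,a,\kappa$ and the branch of (2.3) fixed, changes $\mu$ by at most $\|\omega\|/n$.*

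(iii) *The mean $\mu$ is linear in the regression function $F(X)=E(Y\mid X)$, and $|\mu|\le C\|\omega\|\{EF(X)^2\}^{1/2}$. This also holds after the move in (ii).*

**Proof.** Let
$$v^*(u)=\sup_{|x|\le h}\{|v(u+x)|+h|v'(u+x)|\}.$$
Then $v^*\le C\varpi_h*|\omega|$, so $\|v^*\|\le C\|\omega\|$ for every window.

In the first branch of (2.3) we have $\delta\kappa\le h/L$. Boundedness of the density of $(U,Z)$ gives
$$|E(H_{12}\mid X_1,Y_1)|\le C|Y_1|\,v^*(X_1^T\beta'),$$
$$|E(H_{12}\mid X_2,Y_2)|\le C\int\Lambda_a(t)\,v^*(X_2^T\beta'+\rho t)\,dt,\qquad EH_{12}^2\le\frac{C\|\omega\|^2}{a\kappa}.$$
In the second branch, $|H_{12}|\le|Y_1|v^*(X_1^T\beta')$. Since $H_{12}$ is $Y_1$ times a function of the covariates, the Cauchy–Schwarz inequality gives (iii).

A block has at least $c/a^2$ observations. By the variance formula for U-statistics, a block average in the first branch has variance at most
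$$C\|\omega\|^2(a^2+a^3/\kappa)\le Ca^2\|\omega\|^2 .$$
The last bound also holds in the second branch. Chebyshev's inequality and the fact about medians show that, for large $C$, the inequality in (i) fails for a given test with probability at most $\exp(-26D')$.

There are at most $(np)^{11k}$ grid points with at most $k$ nonzero coordinates, and at most $n^3$ tests for each pair. The total failure probability is therefore at most $\sum_{k\ge1}(np)^{-k}\to0$. This proves (i).

For (ii), the move changes $\rho$, $\delta$ and $e$ by at most $Cn^{-8}$, because $\delta\ge n^{-2}$. The functions $v$, $v'$ and $hv''$ are bounded by $Ch^{-1/2}\|\omega\|$, $Ch^{-3/2}\|\omega\|$ and $Ch^{-3/2}\|\omega\|$, respectively. In the first branch, $\kappa\ge a\ge n^{-1/2}$. Thus $H_{12}$ is Lipschitz in the arguments of its factors, with constant $Cn^4|Y_1|\|\omega\|$. The mean changes by at most $Cn^{-4}\|\omega\|$. □

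**Lemma A.2.** *On the event in Lemma A.1(i), the following holds. If $b$ is a unit vector supported in $S$ and $\Delta(b)\le D/n$, then every grid point with support $S$ within $n^{-10}$ of $b$ is accepted. In particular, $\bar\beta$ is accepted.*

**Proof.** Every test of such a point has $a\ge\sqrt{D/n}$. By Lemma A.1(ii)–(iii), at a cost of $Ca\|\omega\|$ in $\mu$, we may replace the point by $b$ and the regression function by $g(X^Tb)=g(U)$. Let $\varphi$ be the density of $(U,Z)$.

In the first branch, integration over $U_2$ produces $\{\Lambda_a*\varphi(\cdot,z')\}(t)=\varphi(t,z')+O(a)$. The error contributes at most $Ca\,Ev^*(X^T\beta')\le Ca\|\omega\|$. The main term is
$$\iiint g(t)\,J_\kappa(z-z')\,v\{\rho t+\delta(z+z')/2\}\,\varphi(t,z)\varphi(t,z')\,dz\,dz'\,dt .$$
It vanishes on interchanging $z$ and $z'$, since $J$ is odd.

In the second branch, $\kappa<a\le L^{-3}$ implies $h/(L\delta)\le2a$ after the move. Integration by parts in $z$ shows that the mean equals
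$$\frac h{L\delta}\iint g(t)\,v(\rho t+\delta z)\,\partial_z\varphi(t,z)\,dz\,dt=O(a\|\omega\|).$$
In both cases $|T|\le Ca\|\omega\|\le La\|\omega\|$. □

The next lemma shows that one of the estimated weights is well correlated with the local slopes of the link. For a fixed $h$, write
$$\Gamma=hK_h'*g,\qquad G=G_h,\qquad G^x(u)=\tau(u)\Gamma(u+x).$$

**Lemma A.3.** *Let $m=n/L^8$, and fix constants $C_0,C_1$. Let $h\in\mathcal H$ be nonrandom and put $\lambda=\{N_h(m)/m\}^{1/2}$. Suppose that $N_h(m)\ge D$ and $\lambda\ge L^2h/C_0$. Let $\mathcal Q$ be the class of functions on $I$ with values in $[1/C_1,C_1]$ and Lipschitz constant at most $C_1$. With probability tending to one, some weight $\omega\ne0$ associated with $(\bar\beta,\tau,h)$ satisfies*
$$\int\omega\,Q\,G^x\ge c\lambda\|\omega\|\qquad\text{for all }Q\in\mathcal Q,\ |x|\le h/L,\tag{A.1}$$
*where $c$ may also depend on $C_1$.*

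**Proof.** The spectrum of $\Gamma$ lies in $[-1/h,1/h]$, so $\Gamma=K_{h/2}*\Gamma$. Since $\Gamma$ is bounded and $\tau$ is Lipschitz, it follows that
$$h|\partial_xG^x(u)|\le C\{(\varpi_h*|G|)(u)+h\},\qquad u\in I,\ |x|\le h.\tag{A.2}$$
Replacing $\bar\beta$ by $\beta_0$ changes $E\hat G$ by at most $Cn^{-10}h^{-2}\le Ch$. Since $M$ is Lipschitz,
$$E\hat G=\tau\,hK_h'*(gM)+O(h)=MG+O(h)\tag{A.3}$$
uniformly on $I$. Each summand in Step 1 has variance at most $C/h$. At least one of the two terms in (2.1) is at least $m\lambda^2/2$, and we treat the two cases separately.

*Case 1: $\int G^2\,1\{mhG^2>1\}\ge\lambda^2/2$.* For fixed $u$, the median bound gives
$$|\tilde G(u)-E\hat G(u)|\le C\{L/(nh)\}^{1/2}$$
except with probability $n^{-10}$. With probability tending to one, $\max|Y_i|\le n$, and then $\tilde G$ has Lipschitz constant at most $Cn^5$. A union bound over points spaced $n^{-8}$ apart yields, with probability tending to one,
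$$\sup_I|\tilde G-MG|\le C[\{L/(nh)\}^{1/2}+h]=o(t_h).$$

Let $A=\{|\tilde G|>t_h\}$, $\omega=\tilde G1_A$ and $w^2=\int_AG^2$. On $A$ we have $|G|\ge ct_h$ and $\omega/(MG)\in[1/2,2]$. Off $A$ we have $|G|\le Ct_h$.

At a point outside $A$ where $|G|>(mh)^{-1/2}=L^4(nh)^{-1/2}$, this forces $|G|\le CLh$. Hence
$$w^2\ge\lambda^2/2-CL^2h^2\ge\lambda^2/4 .$$
Moreover $|G|\le|G|1_A+Ct_h$ and $t_h\int_A|G|\le Cw^2$. Young's inequality therefore gives $\int_A|G|\,(\varpi_h*|G|)\le Cw^2$. By (A.2),
$$\int\omega QG^x\ge cw^2-CL^{-1}(w^2+hw)\ge cw^2/2 .$$
Since $\|\omega\|\le Cw$, (A.1) follows.

*Case 2: $\min(w^2,mhw^4)\ge\lambda^2/2$, where now $w=\|G\|$.* Take $\omega=\hat G$ and put $\nu=\hat G-E\hat G$. Since $h=o(w)$, (A.2) and (A.3) give
$$\int(E\hat G)\,QG^x\ge cw^2\quad(|x|\le h/L),\qquad \|G^x\|+h\|\partial_xG^x\|\le Cw\quad(|x|\le h).$$
For each fixed $B\in L^2(I)$, Young's inequality gives $E(\int\nu B)^2\le C\|B\|^2/n$.

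The cosine coefficients of any $Q\in\mathcal Q$ satisfy $\sum_{j\ge0}(1+j^2)c_j^2\le C$. Put $f_j(x)=\int\nu\psi_jG^x$, with $\psi_j$ now defined for all $j\ge0$. The Cauchy–Schwarz inequality and the one-dimensional Sobolev inequality give
$$E\sup_{Q\in\mathcal Q,\,|x|\le h}\Big(\int\nu QG^x\Big)^2\le C\sum_{j\ge0}\frac1{(1+j^2)h}\int_{-h}^hE\{f_j^2+h^2f_j'^2\}\,dx\le\frac{Cw^2}n .$$
As $nw^2\ge nD/(2m)\to\infty$, we obtain $\int\omega QG^x\ge cw^2/2$ uniformly, with probability tending to one.

Finally, $E\|\nu\|^2\le C/(nh)$. Thus, with probability tending to one,
$$\|\omega\|\le Cw+(mh)^{-1/2}\le Cw^2/\lambda .$$
This proves (A.1). □

### A.1. Proof of Theorem 3.1

Put $m=n/L^8$ and $r=r(m)$. Since $G_h$ is bounded, (2.1) gives $N_h(m)\le Cm^2h$. It follows from (2.2) that $r\ge cD/m^2\ge n^{-2}$.

We show that, with probability tending to one, every grid point $\beta$ with $|\beta|_0\le s$ and $\delta(\beta,\bar\beta)\ge r$ is rejected by a test against $\beta'=\bar\beta$. For all these pairs $a=\sqrt{D/n}\le L^{-4}$. We work on the event in Lemma A.1(i). By Lemma A.1(ii), we may compute means with $\beta_0$ in place of $\bar\beta$. This changes $\delta$ by a factor $1+o(1)$.

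*The mean in the first branch.* Define
$$q(u,y)=\int\varphi(\rho u-\delta w,\ \delta u+\rho w+y/2)\ \varphi(\rho u-\delta w,\ \delta u+\rho w-y/2)\,dw .$$
This function is even in $y$. For $|y|\le1$, its derivatives of order at most two are bounded by $C\exp(-|u|/C)$.

The integral of $\varphi$ along the line $\rho t+\delta z=u$ is $M(u)$, and the integral of $\varphi^2$ along that line is $q(u,0)$. By (B), the tail bound in (A) and the Cauchy–Schwarz inequality, $q(u,0)\ge c$ on $I$. Hence, for a suitable $C_1$, the class $\mathcal Q$ contains $M$ and every $q(\cdot,y)$ with $|y|\le1/L$.

Remove the smoothing by $\Lambda_a$ as in Lemma A.2. The substitution $y=z-z'$, $u=\rho t+\delta(z+z')/2$ then gives $\mu=\mu_0(\omega)+O(a\|\omega\|)$, where
$$\mu_0(\omega)=\int_0^\kappa J_\kappa(y)\int\{g(u+\delta y/2)-g(u-\delta y/2)\}\,v(u)\,q(u,y)\,du\,dy .\tag{A.4}$$
We shall use $\int_0^\kappa yJ_\kappa(y)\,dy=\kappa/12$ and, for $\Phi$ with $\Phi,\Phi'\in L^1$,
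$$\int\{g(u+b)-g(u-b)\}\Phi(u)\,du=-\int_{-b}^b\int g(u+x)\Phi'(u)\,du\,dx .\tag{A.5}$$

*Distant candidates.* Let $\omega^*=\chi/q(\cdot,0)$. It is supported in the plateau and has bounded $C^2$ norm. For $v=K_h*\omega^*$ we have $\|v-\omega^*\|_{C^1}\le Ch$, and so
$$\int\big|\partial_u\{v(u)q(u,y)\}-\chi'(u)\big|\,du\le C(h+y).$$
By (A.5), the inner integral in (A.4) equals $-\delta y\{\int g\chi'+O(h+\kappa)\}$.

Fix $h\in\mathcal H$ to be a sufficiently small constant. Then $\kappa\ge h/L\ge a$, so the first branch applies. Condition (C) gives $|\mu_0(\omega^*)|\ge c\delta/L$. For this $h$, (A.5) also gives $|\mu_0(\omega)|\le C(\delta/L)\sup|\omega|$ for every $\omega$.

The cosine coefficients of $\omega^*$ satisfy $\sum_j|c_j|\le C$ and $\sum_{j>n}|c_j|\le Cn^{-1/2}$. By linearity, $|\mu_0(\psi_j)|\ge c\delta/L$ for some $j\le n$. Consequently there is a constant $C_0$ such that $\beta$ is rejected whenever $\delta(\beta,\bar\beta)\ge C_0L^2a$.

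*Close candidates.* It remains to treat $r\le\delta(\beta,\bar\beta)<C_0L^2a$. Since $\sqrt{D/m}=L^4a$, in this case the minimum in (2.2) is attained at a nonrandom $h$ with $N_h(m)\ge D$. In the notation of Lemma A.3,
$$r=hL^4a/\lambda\le h,\qquad \lambda>L^2h/C_0 .$$
That lemma therefore supplies a weight $\omega$, which does not depend on $\beta$. With $\eta=\min(1,\delta/h)$ we have $\eta\lambda\ge L^4a/2$.

In the first branch, substitute $v(u)=\int K_h(u-t)\tau(t)\omega(t)\,dt$ in (A.4), and replace $q(u,y)$ by $q(t,y)$. The function
$$u\mapsto K_h(u-t)\{q(u,y)-q(t,y)\}$$
has a derivative with $L^1$ norm at most $C$. By (A.5), the replacement changes $\mu_0$ by at most $C\delta\kappa\|\omega\|$. What remains is
$$\int_0^\kappa J_\kappa(y)\,\frac1h\int_{-\delta y/2}^{\delta y/2}\Big\{\int\omega(t)\,q(t,y)\,G^x(t)\,dt\Big\}dx\,dy\ \ge\ c\,\frac{\delta\kappa}h\,\lambda\|\omega\|,$$
by (A.1). Here $\delta\kappa/h=\{1+o(1)\}\eta/L$.

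In the second branch, $\delta>h$ and $\eta=1$. The mean computed at $\beta_0$ is
$$L^{-1}\int\tau\omega\;hK_h'*(gM)=L^{-1}\int\omega MG+O(h\|\omega\|/L),$$
and (A.1) applies with $Q=M$ and $x=0$.

In both branches, therefore,
$$T\ge\{c\eta\lambda/L-C\delta/L-Ca\}\|\omega\|\ge(cL^3-CL)\,a\|\omega\|>La\|\omega\|,$$
and $\beta$ is rejected.

*Conclusion.* By Lemma A.2, $\bar\beta$ is accepted, so $|\hat S|\le s$. The estimator $\hat\beta$ is within $n^{-10}$ of an accepted point with support $\hat S$. Hence
$$\delta(\hat\beta,\beta_0)\le r+2n^{-10}\le2r .$$
All probability bounds used above are uniform over the stated class. □

### A.2. Proof of Theorem 3.2

Work on the event used in Section A.1. The quantity $\delta(\hat\beta,\beta_0)$ is the distance from $\beta_0$ to the line spanned by $\hat\beta$. If $\hat\beta_j=0$ for some $j\in S$, this distance is at least $|\beta_{0j}|$, contradicting (3.1). Thus
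$$S\subset\operatorname{supp}\hat\beta\subset\hat S .$$
Since $|\hat S|\le s$, all three sets coincide. This proves (a).

If also $\Delta(\hat\beta^S)\le D/n$, Lemma A.2 shows that Step 4 retains $\hat\beta^S$. That lemma holds simultaneously for all $b$, so the dependence of $\hat\beta^S$ on the data causes no difficulty. This proves (b).

Under the assumptions of (c), $\Delta(\hat\beta^S)=O_p(1/n)$, while $D\to\infty$. Hence (b) applies. □

### A.3. Proof of Theorem 3.3

*Part (a).* Let $f\in\mathcal N_n(g)$. We have $h^{-1}\int\chi G_h^f=-\int f\chi'+O(h)$, and the same identity holds for $g$. Taking $h\asymp n^{-1/4}$ in (3.2) gives $\int(f-g)\chi'\to0$ uniformly. Thus (C) holds throughout $\mathcal N_n(g)$ with a larger constant.

Let $m=n/L^{12}$. Wherever $mhG_h^2>1$, (3.2) gives $|G_h^f|\ge|G_h|/2$. Together with the second inequality in (3.2), this shows that
$$N_h(L^4m;f)\ge N_h(m;g)\qquad\text{for all }h\in\mathcal H .$$
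Hence $r(n/L^8;f)\le r(n/L^{12};g)$. Since $r$ is nondecreasing in $D$, Theorem 3.1 proves (a).

For (b) and (c) we keep the visible features of $g$ and replace the others by a stationary Gaussian process.

*The visible part.* Define the Schwartz kernel $k$ by
$$\widehat k(\xi)=\{\widehat K(2\xi)-\widehat K(4\xi)\}/(i\xi).$$
Its spectrum lies in $1/8\le|\xi|\le1/2$, and $K_{2h}-K_{4h}=k_h*(hK_h')$. Put $F=\tau g$, and let $h_1$ be the smallest member of $\mathcal H$ that is at least $1/n$. With sums over $h\in\mathcal H$, define
$$g^\circ=(1-\tau)g+K_{2h_1}*F-\sum_{h\ge h_1}k_h*\big(G_h1\{nhG_h^2\le1\}\big).\tag{A.6}$$
The term at scale $h$ is bounded by $C(nh)^{-1/2}$, so $|g^\circ|\le C$.

For $h\ge4h_1$, convolution with $hK_h'$ annihilates $F-K_{2h_1}*F$ and all terms of the sum at scales below $h/8$. Summing the remaining geometric series gives
$$\sup|G_h^{g^\circ}-G_h|\le C(nh)^{-1/2}.\tag{A.7}$$
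For $h<4h_1$, (A.7) follows from boundedness. Telescoping in (A.6) also gives
$$g^\circ=(1-\tau)g+K_1*F+\sum_{h\ge h_1}k_h*B_h,\tag{A.8}$$
where $B_h=hK_h'*F-G_h+G_h1\{nhG_h^2>1\}$. Since $\tau$ is Lipschitz and compactly supported, $\|hK_h'*F-G_h\|\le Ch$. Therefore
$$\|B_h\|\le Ch+\{N_h(n)/n\}^{1/2}.$$

*The random part.* With independent standard normal $\xi_j,\xi_j'$, let
$$\zeta_h(u)=\sqrt{4h}\sum_{1/(4h)<j\le1/(2h)}(\xi_j\cos ju+\xi_j'\sin ju),\qquad \sigma_h=\frac{\min\{\|G_h\|,(nh)^{-1/2}\}}L .$$
Set $\zeta=\sum_{h\in\mathcal H}\sigma_h\zeta_h$ and $f=g^\circ+\zeta$. We claim that $f\in\mathcal N_n(g)$ with probability tending to one.

A stationary Gaussian trigonometric polynomial of degree at most $n^2$ and variance $\sigma^2$ has supremum at most $C\sigma\sqrt L$, except with probability $1/n$. This follows from Bernstein's derivative inequality and a union bound. The variance of $\zeta$ is at most $C/L$, and that of $hK_h'*\zeta$ is at most $C/(L^2nh)$. With (A.7), this proves $|f|\le R'$ and the first inequality in (3.2), for a suitable $R'$.

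Next consider the Gaussian element $\tau hK_h'*\zeta_h=\tau h\zeta_h'$ of $L^2$. Its covariance operator has trace between $c$ and $C$, norm at most $Ch$, and rank at most $1/(2h)$. Apply Chebyshev's inequality to its squared norm, and the bound on the normal density to its leading coordinate. These give
$$P(\|\tau h\zeta_h'\|\le L^{-1/2})\le C\min\{h,(Lh)^{-1/2}\}.$$
The sum of these bounds over $\mathcal H$ is $O(L^{-1/3})$.

By Anderson's (1955) inequality, translating a centered Gaussian vector cannot increase the probability of a centered ball. Conditioning on the other scales, we conclude that $\|G_h^f\|\ge L^{-1/2}\sigma_h$ for all $h$, with probability tending to one. If $\|G_h\|\le2R'\{|I|/(nh)\}^{1/2}$, this implies the second inequality in (3.2). Otherwise the first inequality already gives $\|G_h^f\|\ge\|G_h\|/2$. The claim follows.

*The divergence bound.* Put $\delta=r(nL^4;g)$ and $\eta_h=\min(1,\delta/h)$. By (2.2), and because $N_h(m)/m$ is nondecreasing in $m$,
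$$n\delta^2\le D/L^4,\qquad \eta_h^2N_h(n)\le D/L^4\quad(h\in\mathcal H).\tag{A.9}$$
Let $\beta^0=(1,0,\dots,0)^T$ and $\beta=(1-\delta^2)^{1/2}\beta^0+\delta e$, where $e$ is a unit vector orthogonal to $\beta^0$.

Write $\|\Phi\|_*^2=\int\Phi(u)^2\exp(-|u|/C)\,du$, with $C$ large enough. For locally Lipschitz $\Phi$, condition (A) gives
$$[E\{\Phi(X^T\beta)-\Phi(X^T\beta^0)\}^2]^{1/2}\le C\min(\|\Phi\|_*,\ \delta\|\Phi'\|_*).\tag{A.10}$$
The first bound is the triangle inequality. The second follows by differentiating along the circular arc from $\beta^0$ to $\beta$. The same bounds hold for the difference of two independent copies of $X$.

Let $\bar P_\beta$ be the law of the data when $f$ is drawn as above. Given the covariates, the responses are normal. Their mean is $\mathbf m_\beta=(g^\circ(X_i^T\beta))_i$ and their covariance is the identity plus $\Sigma_\beta$, where
$$(\Sigma_\beta)_{ij}=\sum_h\sigma_h^2\,c_h\{(X_i-X_j)^T\beta\}.$$
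Here $c_h$ is the covariance function of $\zeta_h$. It satisfies $\|c_h\|_*+h\|c_h'\|_*\le C\sqrt h$. The diagonal of $\Sigma_\beta$ does not depend on $\beta$.

Both covariance matrices dominate the identity. The formula for the symmetrized Kullback–Leibler divergence of normal laws therefore gives
$$\mathrm{KL}(\bar P_\beta,\bar P_{\beta^0})\le E|\mathbf m_\beta-\mathbf m_{\beta^0}|^2+\tfrac12E\|\Sigma_\beta-\Sigma_{\beta^0}\|_{\rm F}^2,$$
where $\|\cdot\|_{\rm F}$ is the Frobenius norm. By (2.1), $n\sigma_h^2\sqrt h\le N_h(n)^{1/2}$. Apply (A.10) to each term of (A.8) and to each $c_h$. Since $\mathcal H$ has $O(L)$ elements, (A.9) yields
$$\mathrm{KL}(\bar P_\beta,\bar P_{\beta^0})\le C\Big[\sum_{h\in\mathcal H}\{\sqrt n\,\delta+\eta_hN_h(n)^{1/2}\}\Big]^2\le\frac{CD}{L^2}.\tag{A.11}$$

*Testing.* Put $\ell=s-1$, so that $p-1\ge4\ell$. By Lemma 4.10 of Massart (2007), there are $N$ binary vectors $z\in\{0,1\}^{p-1}$ of weight $\ell$, with pairwise Hamming distances exceeding $\ell/2$, such that
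$$\log N\ge0.2\,\ell\log\{(p-1)/\ell\}.$$
In particular $N\ge2$ and, since $s\le n$, $\log N\ge cD/L$.

Consider $\beta^0$ and the $N$ vectors $((1-\delta^2)^{1/2},\ \delta z^T/\sqrt\ell)^T$. They have distinct supports and pairwise distances greater than $\delta/2$. Their nonzero coordinates are at least $\delta/\sqrt s$.

We use the following bound (Tsybakov, 2009, Theorem 2.5). Suppose that $N\ge2$ laws have average divergence at most $\alpha_0\log N$ from a further law, where $\alpha_0<1/8$. Then every test among these $N+1$ laws has maximal error probability at least
$$\frac{\sqrt N}{1+\sqrt N}\Big(1-2\alpha_0-\sqrt{2\alpha_0/\log N}\Big).$$
By (A.11) we may take $\alpha_0=C/L$, so the bound exceeds $0.55$ for large $n$. Restricting the prior to $\mathcal N_n(g)$ changes error probabilities by $o(1)$.

An estimator with error below $\delta/4$ identifies the hypothesis, and so does a correct selection of the support. This proves (b) and (c). □

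### A.4. Proof of Corollary 4.1

Constants may now depend on $g$. Put
$$h_*=m^{-1/(2\alpha+1)},\qquad h'=(D/m)^{1/b},\qquad h''=(D/m^2)^{1/(2b+1)},$$
$$A=\sqrt D\,m^{-(2+\gamma)/(4\alpha+2)}=h_*^{1-b/2}(h')^{b/2}.$$
Thus $A$ lies between $h_*$ and $h'$. For small $h$, the assumptions give three facts:

1. $N_h(m)\le Cmh^b$, with a matching lower bound when $h$ exceeds a large multiple of $h_*$.
2. $N_h(m)\ge cm^2h^{2b+1}$ when $h=O(h_*)$.
3. $N_h(m)\le Cm^2h^{2b+1}$ when $h$ is below a small multiple of $h_*$, since the first term in (2.1) then vanishes.

Choosing $h$ near a large multiple of $\max(h_*,h')$ gives $r(m)\le C\max(A,h')$. If $h''\le h_*$, choosing $h$ near a large multiple of $h''$ also gives $r(m)\le Ch''$. If $h''>h_*$, the right side of (4.1) equals $\max(A,h')$. This proves the upper bound.

Conversely, any $h$ with $N_h(m)\ge D$ satisfies $h\ge ch'$. Its value in (2.2) is at least $ch^{1-b/2}\sqrt{D/m}\ge ch'$. If $h\ge ch_*$, that value is also at least $cA$.

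Otherwise $h\ge ch''$, and the value has order $\sqrt D\,h^{1/2-b}/m$. This expression is monotone in $h$, equals $h''$ at $h=h''$, and is at least $A$ at $h=h_*$. The value is therefore at least $c\min(A,h'')$. Finally, $\sqrt{D/m}\ge\max(A,h')$. This proves (4.1). □
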